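# Cooperative Reinforcement Learning for Teams of Every Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider `CoopMDP`, in which $m$ agents each play $K$ episodes of one unknown Markov decision process with $S$ states, $A$ actions and horizon $H$. The agents exchange messages along a graph, and the team is judged by the regret of its worst-off member. We determine the minimax regret for all $m$ and $K$, up to logarithmic factors. It is $\min\{HK,\sqrt{H^3SAK/m}+H^2\}$ on the complete graph and $\min\{HK,\sqrt{H^3SAK/m}+H^2\sqrt{SA}\}$ on the worst connected graph. Both upper bounds come from `GuardEM`, a polynomial-time policy that has regret $\tilde O(\sqrt{H^3SAN})$ for every number $N$ of episodes while consulting its data only $\tilde O(H)$ times.

## 1 Introduction

The episodic Markov decision process (MDP) is the basic model of learning to act when decisions have lasting effects. For one learner, its minimax regret over $N$ episodes is $\min\{HN,\sqrt{H^3SAN}\}$ up to logarithms (Azar et al., 2017; Domingues et al., 2021; Zhang et al., 2024).

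This paper concerns the cooperative version of Lancewicki et al. (2022), which we call `CoopMDP`. Here $m$ agents run independent episodes in the same MDP and share what they see. Examples include a fleet of identical robots and a service that runs multi-step sessions with many customers at once. In both, the team may be large while each member plays only a few episodes.

Lancewicki et al. proved an individual regret of $\tilde O(\sqrt{H^3SAK/m})$ up to lower-order terms. For a large team, however, those terms dominate. They also assumed that every agent hears from every other after each episode, and left general communication graphs open. We address both points:

> *How small can the regret of the worst-off agent be, for a team of any size that communicates over any connected network?*

Section 3 states the problem and Section 4 describes `GuardEM`. In Sections 5 and 6, we show that the individual regret is

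$$\tilde O\Big(\sqrt{H^3SAK/m}+H^2\Big)$$

on the complete graph. On every connected graph, the same bound holds with $H^2\sqrt{SA}$ in place of $H^2$, whatever the diameter. We also prove that both bounds are tight up to logarithms. The lemmas are proved in the appendices.

## 2 Related Works

**Cooperation in MDPs.** In the algorithm of Lancewicki et al. (2022) for our setting, all agents play one deterministic policy. In a deterministic MDP they then see the same trajectory, so its lower-order terms cannot vanish as $m$ grows. Federated algorithms (Zheng et al., 2024; Labbi et al., 2025) have bounds on overhead and on communication rounds that grow with $SA$. Our overhead on the complete graph is independent of $S$ and logarithmic in $A$. We do not treat the shared-randomness or adversarial models of Lancewicki et al.; see Li & Tsuchiya (2026) for the latter with one agent.

**Batches and Burn-In.** The closest results are due to Zhang et al. (2022; 2024). The first attains the minimax rate with $O(H+\log\log N)$ batches, but only once $N$ exceeds a high-degree polynomial in $S,A,H$. It also shows that $\Omega(H/\log_A N+\log\log N)$ batches are necessary. The second attains the rate for all $N$, but updates its policy $\tilde O(HSA)$ times. To our knowledge, `GuardEM` is the first policy with both $\tilde O(H)$ batches and no burn-in.

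**Bandits on Networks.** Cesa-Bianchi et al. (2016) and Bar-On & Mansour (2019) study nonstochastic bandits on graphs, and we follow the latter in grouping agents around centers. Barnea et al. (2024) obtain diameter-free individual regret for stochastic bandits.

**Techniques.** Our exploration step combines the expectation-maximization update of Dayan & Hinton (1997) with the $1/n$ rewards of Ménard et al. (2021). To reuse data, we combine the profile argument of Zhang et al. (2024) with a holdout that leaks few bits (Dwork et al., 2015; Blum & Hardt, 2015). We also use pessimistic value iteration with subsampling (Li et al., 2024), inverse gap weighting (Abe & Long, 1999), and the phase lengths of Cesa-Bianchi et al. (2013).

## 3 `CoopMDP` Problem

**Environment.** There are $H$ layers of $S$ states each, followed by a terminal layer, and $A\ge2$ actions. Episodes start at a fixed state $s_1$. We write $x=(s,a)$ for a state-action pair and $D=HSA$ for the number of pairs. Executing $x$ returns an *outcome* $(R,s')$ with an unknown law $P_x$, where $R\in[0,1]$ is the reward and $s'$ is in the next layer. Outcomes are drawn independently, also across agents.

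For a function $f$ of the outcome, $P_xf$ and $\mathrm{Var}_xf$ are its mean and variance. A function of states is applied to $s'$. Functions defined by backward recursion are zero on the terminal layer.

**Agent Policy.** The agents are the vertices of a known connected graph $\mathcal G$. In episode $k$, agent $v$ runs a policy $\pi^{k,v}$ chosen from its own past and the messages it has received. It then sends arbitrary messages to its neighbors. Policies may randomize and may use memory within the episode. Ours uses one bit of such memory.

**Objective.** Let $V^\pi$ be the value of $\pi$, and let $\pi^*$ be a deterministic Markov policy that is optimal at every state, with value $V^*$. The *individual regret* is

$$\mathcal R_K=\max_{v}\ \mathbb E\sum_{k=1}^K\Big(V^*(s_1)-V^{\pi^{k,v}}(s_1)\Big).$$

It never exceeds $HK$. Throughout, $C$ and $c$ are positive universal constants that may change from line to line.

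## 4 `GuardEM` Policy

We describe `GuardEM` for one learner with $N$ episodes. Section 6.3 distributes it over a team. In this section and in Lemmas 1–8, rewards are divided by $H$, so values lie in $[0,1]$. Set

$$\iota=5\ln(2DN),\quad B=\lceil H\ln A\rceil,\quad J=\lceil\log_2\log_2(4N)\rceil+2,\quad L=J\log_2(2JN^2),$$

$$\bar M=\lceil N/(3B)\rceil,\qquad M_j=\big\lceil \bar M^{\,1-2^{1-j}}\big\rceil .$$

A *guard* is a function $\gamma$ from pairs to $(0,1]$. Given Markov policies $\pi$ and $\underline\pi$, the *guarded policy* $[\pi,\gamma,\underline\pi]$ starts in exploring mode. In this mode, at state $s$, it draws $a\sim\pi(\cdot|s)$ and executes it with probability $\gamma(s,a)$. Otherwise, it leaves exploring mode and follows $\underline\pi$ from $s$ until the episode ends.

**Algorithm 1: `GuardEM`$(N)$**, stopped after $N$ episodes.

1. Set $\gamma\equiv1$ and choose any $\underline\pi$.
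2. For each phase $j=1,\dots,J$:
   - Discard all data, let $\pi_1$ be uniform, and set $\lambda\equiv1$.
   - For each batch $b=1,\dots,B$, play $[\pi_b,\gamma,\underline\pi]$ for $3M_j$ episodes, assigning $M_j$ to each of three *streams*. Then compute $\pi_{b+1}$ by (1)–(3).
   - Update $\underline\pi$ and $\gamma$ by (4)–(6).

**Samples.** Only steps executed in exploring mode are recorded. Let $T_b^{(i)}(x)$ be the number of outcomes of $x$ in stream $i$ after batch $b$. Let $n_b(x)$ be the largest of $1,2,4,\dots$ that is at most $T_b^{(1)}(x)/4-2\iota$, or $0$ if there is none. Put $\beta_b(x)=1/\max\{1,n_b(x)\}$.

Let $\hat P_x^{(i)}$ be the empirical law of the first $n=n_b(x)$ outcomes of $x$ in stream $i$, padded arbitrarily if there are too few. If $f$ has variance $\hat\sigma^2$ under this law, define

$$\hat\epsilon^{(i)}_t(f)=\sqrt{2\hat\sigma^2t/n}+6t/n .$$

If $n=0$, we take $\hat P_x^{(i)}f=0$ and $\hat\epsilon_t^{(i)}(f)=\infty$.

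**After a batch.** Going backward through the layers, compute

$$Q_b(x)=\min\big\{1,\ \hat P^{(1)}_xV_b+\hat\epsilon^{(1)}_{\lambda(x)}(V_b)\big\},\qquad V_b(s)=\sum_a\pi_b(a|s)\gamma(s,a)Q_b(s,a).\tag{1}$$

Before fixing $Q_b(x)$, double $\lambda(x)$ as often as needed to make

$$Q_b(x)\ge\min\big\{1,\ \hat P^{(2)}_xV_b+\hat\epsilon^{(2)}_{\iota^2}(V_b)+\beta_b(x)\big\}.\tag{2}$$

A doubling requires $6\lambda(x)<n_b(x)$, so $\lambda(x)\le N$. Also, $Q_b>0$. The next policy is

$$\pi_{b+1}(a|s)=\pi_b(a|s)\,\gamma(s,a)Q_b(s,a)/V_b(s).\tag{3}$$

**After a phase.** Use stream 3 with sample sizes $n_B$, and write $Y=R+\underline V(s')$. Going backward, compute

$$\underline Q(x)=\max\big\{0,\ \hat P^{(3)}_xY-\hat\epsilon^{(3)}_\iota(Y)\big\},\qquad \underline V(s)=\max_a\underline Q(s,a),\tag{4}$$

$$W(s)=\max_a\ \gamma(x)\min\big\{1,\ \hat P^{(3)}_xW+\hat\epsilon^{(3)}_\iota(W)+\hat\epsilon^{(3)}_\iota(Y)\big\}.\tag{5}$$

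Both $Y$ and $W$ take values in $[0,1]$. Let $\Delta(x)=\underline V(s)-\underline Q(x)$ and $\overline W=4W+3/N$. The new $\underline\pi$ is greedy for $\underline Q$. The new guard is the product $\gamma g$, where

$$g(x)=\frac{L\overline W(s)}{L\overline W(s)+\Delta(x)}\ \text{ if }\overline W(s)\le1,\qquad g(x)=1\ \text{ otherwise.}\tag{6}$$

Steps (1)–(3) ignore rewards and only seek out rarely visited pairs. The guard ensures that any such exploration is cheap.

## 5 Main Results

We begin with one learner.

**Theorem 1 (Batched Upper Bound).** *For all $S,A,H,N$, `GuardEM` runs in polynomial time and uses at most $JB=O(H\ln A\cdot\ln\ln(4N))$ batches, on a schedule fixed in advance. Its expected regret is at most $C\iota^4\sqrt{H^3SAN}$.*

In the next two theorems, $\iota$ and $J$ are evaluated at $N=mK$.

**Theorem 2 (Complete-Graph Upper Bound).** *If $\mathcal G$ is complete, there is a team policy that communicates after at most $JB$ episodes and satisfies*

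$$\mathcal R_K\le C\iota^4\sqrt{H^3SAK/m}+CH^2\ln A\cdot\ln\ln(4mK).$$

**Theorem 3 (Network-Independent Upper Bound).** *For every connected $\mathcal G$, there is a team policy with*

$$\mathcal R_K\le C\iota^4\sqrt{H^3SAK/m}+C\iota^6H^2\sqrt{SA}.$$

By Theorem 2, the team achieves the full $\sqrt m$ speedup until $m$ is about $SAK/H$. For example, with $m=SA$ agents, each agent's average regret is a small fraction of $H$ after only $\tilde O(H)$ episodes.

The lower bounds use the standard size condition of Domingues et al. (2021).

**Theorem 4 (Policy-Independent Lower Bound).** *Let $S=3+(A^d-1)/(A-1)\ge6$ for an integer $d$, and let $H\ge3d$. For all $m$, $K$, $\mathcal G$ and every team policy, some MDP has*

$$\mathcal R_K\ge c\min\Big\{HK,\ \sqrt{H^3SAK/m}+\frac{H^2\ln A}{\ln(mH)}\Big\}.$$

*If $\mathcal G$ is a path and $SA\ge256$, then some MDP has*

$$\mathcal R_K\ge c\min\Big\{HK,\ \sqrt{H^3SAK/m}+\frac{H^2\sqrt{SA}}{d}\Big\}.$$

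Since $d\le1+\log_AS$, Theorems 2 and 3 are tight up to logarithmic factors for all $m$ and $K$.

## 6 Regret Analysis

### 6.1 Coverage Within a Phase

Fix a phase that is completed within $N$ episodes, and condition on the earlier phases. For a $[0,1]$-valued $f$ and a sample of $n\ge1$ outcomes of $x$, put $\sigma^2=\mathrm{Var}_xf$ and

$$\epsilon_t(f)=\sqrt{2\sigma^2t/n}+t/n.$$

Call the sample *$t$-accurate for $f$* if the empirical means of $f$ and of $(f-P_xf)^2$ are both within $\epsilon_t(f)$ of their true means. This property is preserved when $t$ increases.

**Lemma 1.** *For fixed $f$, an i.i.d. sample is $t$-accurate with probability at least $1-4e^{-t}$. Every $t$-accurate sample satisfies*

$$|\hat P_xf-P_xf|\le\epsilon_t(f)\le\hat\epsilon_t(f)\le8\epsilon_t(f).$$

Let $q_b(x)$ be the probability that an episode of batch $b$ executes $x$ in exploring mode, and let $\mu_b(x)=M_j\sum_{b'\le b}q_{b'}(x)$. The *good event* of the phase consists of four statements. The last three concern nonempty samples only.

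- **(a)** For all $i,b,x$, we have $\mu_b(x)/2-\iota\le T_b^{(i)}(x)\le2\mu_b(x)+\iota$.
- **(b)** For all $b,x$, the stream-2 sample is $\iota^2$-accurate for $V_b$.
- **(c)** There are numbers $t(x)\ge\iota^2$ with $\sum_xt(x)\le CD\iota^2$ such that, for all $b,x$, the samples of streams 1 and 2 are $t(x)$-accurate for $V_b$.
- **(d)** For all $x$, the final stream-3 sample is $\iota$-accurate for $Y$ and for $W$.

**Lemma 2.** *The good event has conditional probability at least $1-N^{-2}$.*

Because stream 1 is reused, (c) controls it only on average over pairs. The test (2) detects the pairs on which it misleads and enlarges their bonuses. Write $\beta=\beta_B$ and $\theta_b(x)=\min\{1,t(x)/n_b(x)\}$. Lemmas 3–8 assume the good event.

**Lemma 3.** *For all $b$ and $x$,*

$$\beta(x)+(1-\beta(x))P_xV_b\ \le\ Q_b(x)\ \le\ P_xV_b+C\Big(\sqrt{\theta_b(x)\mathrm{Var}_xV_b}+\theta_b(x)\Big).$$

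To measure what remains unexplored, define

$$F(s)=\max_a\ \gamma(x)\big[\beta(x)+(1-\beta(x))P_xF\big].$$

If each exploring step raises an alarm with probability $\beta(x)$, then $F(s_1)$ is the largest probability with which a guarded policy raises an alarm. The next lemma bounds this maximum over all policies by the values of the $B$ policies that were played.

**Lemma 4.** $F(s_1)\le\frac eB\sum_{b=1}^BV_b(s_1)$.

These values are small because $\pi_b$ is evaluated after its own samples have been collected.

**Lemma 5.** $\sum_{b=1}^BV_b(s_1)\le CD\iota^3/M_j$.

### 6.2 Batched Upper Bound

Coverage makes the width $W$ small at the initial state.

**Lemma 6.** $W(s_1)\le C\sqrt{\iota F(s_1)}$.

Call $\gamma$ *admissible* if, from every state, the trajectory $(x_h)$ of $\pi^*$ has $\prod_h\gamma(x_h)\ge1/2$ with probability at least $1-1/N$.

**Lemma 7.** *Suppose that $\gamma$ is admissible. Then $V^*-\underline V\le\overline W$. Moreover, from every state, the trajectory of $\pi^*$ has $\prod_hg(x_h)<2^{-1/J}$ with probability at most $1/(JN)$.*

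**Lemma 8.** *With the updated $\underline\pi$ and any Markov $\pi$, the policy $[\pi,\gamma g,\underline\pi]$ has value at least $\underline V(s_1)-L\overline W(s_1)$.*

*Proof of Theorem 1.* We have $M_{J-1},M_J\ge\bar M/2$, so $J$ phases cover $N$ episodes. Each update is one backward pass, which gives the running time.

Since $M_1=1$ and $B\le D$, phase 1 costs at most $H\min\{N,3B\}\le H\sqrt{3DN}$. We may therefore assume $N>3B$, which gives $B\bar M\le N$.

With probability at least $1-1/N$, the good event holds in every completed phase. The complement contributes at most $H$ to the expected regret. On these good events, every guard is admissible, by induction from Lemma 7 and a union bound over its at most $J$ factors. Lemmas 4–8 then bound the unnormalized regret of each episode in phase $j+1$ by

$$H(L+1)\overline W(s_1)\le CHL\Big(\iota^2\sqrt{D/(BM_j)}+1/N\Big).$$

That phase has at most $\min\{N,3BM_{j+1}\}$ episodes, and $M_{j+1}\le2\sqrt{\bar MM_j}$. It therefore costs at most $CHL\iota^2\sqrt{DN}$. Summing over phases and using $JL\le C\iota^2$ completes the proof. ∎

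### 6.3 Cooperative Upper Bounds

A group of $m'$ agents with $K'$ episodes each runs `GuardEM`$(m'K')$ as follows. For a batch of $n$ episodes, every member plays the batch policy $\lceil n/m'\rceil$ times, and surplus data are ignored. The run is cut off when time expires.

Equal shares of each block reduce the worst regret to the average, as in the bandit assignment of Lim et al. (2024). Since $\lceil n/m'\rceil\le n/m'+1$ and every episode has regret in $[0,H]$, Theorem 1 bounds each member's expected regret in these episodes by

$$C\iota^4\sqrt{H^3SAK'/m'}+HJB.\tag{7}$$

For $m'K'\le mK$, this remains true with $\iota$ and $J$ evaluated at $mK$.

*Proof of Theorem 2.* The agents exchange data after each batch and all compute the same next policy. Apply (7) with $m'=m$ and $K'=K$. ∎

*Proof of Theorem 3.* Divide time into epochs of lengths $K_i=2^i$ for $i=0,1,\dots$, and set $r_i=\lfloor K_i/(16JB)\rfloor$. Every epoch that starts has $K_i\le K$.

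In epoch $i$, take a maximal set of centers at pairwise distances greater than $2r_i$, and assign each agent to a nearest center. Each group lies within distance $2r_i$ of its center and contains the ball of radius $r_i$ around it. Since $\mathcal G$ is connected, its size satisfies

$$m'\ge\min\{m,r_i+1\}\ge\min\{m,K_i/(16JB)\}.$$

Each group starts a new run of `GuardEM`. After each batch it waits $4r_i$ episodes, while data travel to the center and the next policy travels back. The total wait is at most $4r_iJB\le K_i/4$. While waiting, an agent replays a uniformly chosen policy from its previous epoch.

Let $\rho_i$ be a given agent's expected regret in epoch $i$, with $\rho_{-1}=0$. A replay costs $\rho_{i-1}/K_{i-1}$ in expectation, so (7) gives

$$\rho_i\le C\iota^4\Big(\sqrt{H^3SAK_i/m}+\sqrt{H^3SA\,JB}\Big)+HJB+\tfrac12\rho_{i-1}.$$

Sum over the at most $\iota$ epochs, move the last term to the left, and use $JB\le CH\iota^2$. ∎

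### 6.4 Policy-Independent Lower Bound

We use a combination lock with $\Lambda=\lfloor H/(2d)\rfloor\ge H/(4d)$ stages of $d$ steps each. The stages have independent uniform passwords in $[A]^d$. Within a stage, the state records the actions taken so far. The correct word leads to the next stage, and every other word leads to a sink. Passing all stages earns reward $1$ on each of the remaining steps, of which there are at least $H/2$. All other rewards are zero. Each layer needs at most $A^{d-1}+1\le S$ states.

Call an agent-episode pair a *point*. Write $(v',k')\preceq(v,k)$ if the distance from $v'$ to $v$ is at most $k-k'$. A *chain below $p$* is a sequence of points $p_1\preceq\dots\preceq p_\Lambda\preceq p$.

**Lemma 9.** *The probability that the trajectory at $p$ passes all stages is at most $A^{-d\Lambda}$ times the number of chains below $p$.*

*Proof of Theorem 4.* It suffices to establish each term separately.

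*The square-root term.* Domingues et al. (2021) prove that, under our size condition, every learner with $N\ge HSA$ episodes has expected regret at least $c\sqrt{H^3SAN}$ on some MDP. If $N<HSA$, repeat the learner's whole run $\lceil HSA/N\rceil$ times and apply this bound. It follows that one run has regret at least $cHN$. One learner with $N=mK$ can simulate the team with regret at most $m\mathcal R_K$. Hence $\mathcal R_K\ge c\min\{HK,\sqrt{H^3SAK/m}\}$ on some MDP.

*Any graph.* Points of a chain that share an episode coincide. A chain below $(v,k)$ is thus specified by an agent and a multiplicity for each earlier episode, so there are at most $(mH)^{k-1}$ chains. Our assumptions give $H\ge6$. For $k-1\le H\ln A/(8\ln(mH))$, Lemma 9 bounds the success probability by

$$(mH)^{k-1}A^{-H/4}\le A^{-H/8}<0.6 .$$

Each such episode therefore costs at least $H/5$ on average over the passwords.

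*A path.* At most $2t+1$ points precede a given point at time lag $t$. Since $A^d\ge SA/4\ge64$, the number $y=1-4A^{-d/2}$ lies in $[1/2,1)$. The lags along a chain below $(v,k)$ sum to at most $k-1$, so the number of chains is at most

$$y^{-(k-1)}\Big(\sum_{t\ge0}(2t+1)y^t\Big)^{\Lambda}=y^{-(k-1)}\Big(\frac{1+y}{(1-y)^2}\Big)^{\Lambda}\le e^{8(k-1)A^{-d/2}}\Big(\frac{A^d}{8}\Big)^{\Lambda}.$$

For $k-1\le\Lambda A^{d/2}/8$, the success probability is at most $(e/8)^\Lambda<1/2$. Each such episode costs at least $H/4$ on average, and $\Lambda A^{d/2}\ge H\sqrt{SA}/(8d)$. ∎

## 7 Discussion

We determined the minimax individual regret of `CoopMDP`, up to logarithms, on the complete graph and on the worst connected graph. The main tool is a learner that is nearly optimal in both regret and number of batches at every sample size. Three questions remain.

**Network-specific rates.** For a given graph, our results place the additive term between $H^2$ and $H^2\sqrt{SA}$. We expect the exact term to depend on how quickly balls in the graph grow.

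**Logarithmic factors.** We have not optimized the powers of $\iota$. Theorem 4 also leaves room for the $H^2$ term to decrease as $1/\ln m$.

**Function approximation.** The proof of Lemma 4 does not use the number of states. It may therefore help in other models that admit pointwise optimistic policy evaluation.

## Appendix A: Proofs of Upper Bounds

### Proof of Lemma 1

Both $f$ and $(f-P_xf)^2$ lie in $[0,1]$ and have variance at most $\sigma^2$. Bernstein's inequality gives the probability bound.

Put $\theta=t/n$. We have $\hat\sigma^2=\hat P_x(f-P_xf)^2-(\hat P_xf-P_xf)^2$ and $|\hat P_xf-P_xf|\le1$. Accuracy therefore gives $\sigma^2-2\epsilon_t\le\hat\sigma^2\le\sigma^2+\epsilon_t$.

The left inequality reads $(\sigma-\sqrt{2\theta})^2\le\hat\sigma^2+4\theta$. Hence $\sigma\le\hat\sigma+(2+\sqrt2)\sqrt\theta$, and $\epsilon_t\le\hat\epsilon_t$. The right inequality gives $\hat\sigma\le\sigma+\sqrt\theta$, and $\hat\epsilon_t\le8\epsilon_t$. ∎

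### Proof of Lemma 2

*Statement (a).* The count $T=T_b^{(i)}(x)$ is a sum of indicators whose conditional means sum to $\mu=\mu_b(x)$. Thus $\exp(T-(e-1)\mu)$ and $\exp((1-e^{-1})\mu-T)$ have expectation at most $1$. By Markov's inequality, (a) fails with probability at most $6BDe^{-\iota}$. Under (a), we have $T_b^{(i)}\ge T_b^{(1)}/4-2\iota$ for every $i$, so no padding occurs.

*An ideal run.* Realize the recorded outcomes by independent infinite i.i.d. stacks, one for each pair and stream. Each visit reads the next unread entry. The *ideal run* forms its samples from the first $n_b(x)$ entries of the stacks, whether or not they have been read. Under (a), the actual and ideal runs coincide, so it suffices to prove (b)–(d) for the ideal run. Its computations do not involve the trajectories of streams 2 and 3.

Let $\lambda_b(x)$ be the final value of $\lambda(x)$ in batch $b$, and let $\ell=\lfloor\log_2N\rfloor+1$. The sequences $(n_b(x))_b$ and $(\lambda_b(x))_b$ are nondecreasing. Each is determined by the batches at which it first reaches each of $\ell$ powers of two. Each therefore has at most $(B+1)^\ell\le e^{\iota^2/2}$ possible values.

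*Statement (b).* Fix $x$. Its stream-2 stack affects the ideal run only through $(\lambda_b(x))_b$. For each possible value of this sequence, consider the run in which that value is imposed. There, $V_b$ and $n_b(x)$ are independent of the stack, so Lemma 1 applies. The ideal run always coincides with one of these runs. A union bound gives failure probability at most $4BDe^{\iota^2/2-\iota^2}\le4BDe^{-\iota}$.

*Statement (c).* Fix a *profile*, meaning a value of $(n_b(x),\lambda_b(x))_{b,x}$, and compute (1) and (3) with it imposed. On layer $h+1$, all the functions $V_b$ then depend only on the stream-1 stacks of layers greater than $h$.

Let $\kappa(x)$ be the least $t\ge0$ for which the nonempty samples of $x$ in streams 1 and 2 are $t$-accurate for $V_b$ in every batch. Given the stacks of later layers, the variables $\kappa(x)$ in one layer are independent, and $\mathbb P(\kappa(x)>t)\le8Be^{-t}$. Each thus has conditional moment $\mathbb Ee^{\kappa(x)/2}\le9B$. Integrating one layer at a time gives

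$$\mathbb E\exp\Big(\tfrac12\sum_x\kappa(x)\Big)\le(9B)^D.$$

There are at most $e^{D\iota^2}$ profiles. With probability at least $1-e^{-\iota}$, all of them satisfy $\sum_x\kappa(x)\le2(D\ln(9B)+D\iota^2+\iota)$. Take the realized profile and $t(x)=\max\{\kappa(x),\iota^2\}$.

*Statement (d).* The sizes $n_B$ are independent of the stream-3 stacks. Given these sizes, the functions $Y$ and $W$ to which the sample of $x$ is applied depend only on stacks of later layers. By Lemma 1, (d) fails with probability at most $8De^{-\iota}$.

The four failure probabilities sum to at most $19D^2e^{-\iota}\le N^{-2}$. ∎

### Proof of Lemma 3

If $n_b(x)=0$, then $Q_b(x)=\theta_b(x)=1$ and both bounds hold. Otherwise, (2) and (b) give $Q_b(x)\ge\min\{1,P_xV_b+\beta_b(x)\}$. Since $\beta\le\beta_b$ and $0\le V_b\le1$, the lower bound follows.

Let $\epsilon=\epsilon_{t(x)}(V_b)$. By (c) and Lemma 1, the right side of (2) is at most $\min\{1,P_xV_b+10\epsilon\}$. If $\lambda(x)\ge121t(x)$, then $\hat\epsilon^{(1)}_{\lambda(x)}\ge11\hat\epsilon^{(1)}_{t(x)}\ge11\epsilon$, so (2) holds without doubling.

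This applies in every batch, so $\lambda(x)\le242t(x)$ throughout. Hence $Q_b(x)\le P_xV_b+C\epsilon$, which is the upper bound when $t(x)\le n_b(x)$. In the other case, $\theta_b(x)=1$ and the bound is trivial. ∎

### Proof of Lemma 4

Let $G(s)=\prod_bV_b(s)^{1/B}$. By (3), for every $x=(s,a)$,

$$\prod_{b=1}^B\frac{\gamma(x)Q_b(x)}{V_b(s)}=\frac{\pi_{B+1}(a|s)}{\pi_1(a|s)}\le A.$$

Lemma 3 and the concavity of the geometric mean now give

$$A^{1/B}G(s)\ge\gamma(x)\prod_bQ_b(x)^{1/B}\ge\gamma(x)\big[\beta(x)+(1-\beta(x))P_xG\big].$$

This holds for every action. By backward induction, $F(s)\le A^{(H-h+1)/B}G(s)$ on layer $h$. Finally, $A^{H/B}\le e$, and $G(s_1)$ is at most the arithmetic mean of the $V_b(s_1)$. ∎

### Proof of Lemma 5

Let $p(s)$ be the probability of reaching $s$ in exploring mode in batch $b$. Then $q_b(s,a)=p(s)\pi_b(a|s)\gamma(s,a)$, and telescoping (1) gives

$$V_b(s_1)=\sum_xq_b(x)\big(Q_b(x)-P_xV_b\big).$$

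Every summand is nonnegative by Lemma 3. By Jensen's inequality,

$$\sum_xq_b(x)P_xV_b^2\le\sum_sp(s)V_b(s)^2\le\sum_xq_b(x)Q_b(x)^2.$$

Consequently,

$$\sum_xq_b(x)\mathrm{Var}_xV_b\le\sum_xq_b(x)\big(Q_b(x)^2-(P_xV_b)^2\big)\le2V_b(s_1).$$

Let $\Theta_b=\sum_xq_b(x)\theta_b(x)$. Lemma 3 and the Cauchy–Schwarz inequality give $V_b(s_1)\le C(\sqrt{\Theta_bV_b(s_1)}+\Theta_b)$. Hence $V_b(s_1)\le C\Theta_b$.

By (a) and the definition of $n_b$, we have $1+\mu_b(x)\le C(n_b(x)+\iota)$. Since $t(x)\ge\iota$, it follows that $\theta_b(x)\le Ct(x)/(1+\mu_b(x))$. Therefore

$$\sum_b\Theta_b\le\frac{C}{M_j}\sum_xt(x)\sum_b\frac{\mu_b(x)-\mu_{b-1}(x)}{1+\mu_b(x)}\le\frac{C\ln(1+N)}{M_j}\sum_xt(x)\le\frac{CD\iota^3}{M_j}.\qquad∎$$

### Two Consequences of (d)

Let $\zeta(x)=P_xY-\underline Q(x)$. By (d) and Lemma 1, every pair $x=(s,a)$ satisfies

$$0\le\zeta(x)\le2\hat\epsilon^{(3)}_\iota(Y),\qquad W(s)\ge\gamma(x)\min\{1,\ P_xW+\zeta(x)/2\}.\tag{8}$$

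Both statements also hold when $n_B(x)=0$. Since $\zeta\ge0$, the updated policy $\underline\pi$ satisfies $\underline V\le V^{\underline\pi}\le V^*$.

### Proof of Lemma 6

Let $\theta(x)=\min\{1,\iota/n_B(x)\}$, so that $\beta\le\theta\le\iota\beta$. Consider a process that starts at $s_1$ and selects the maximizing action in (5). At pair $x$, it stops with probability $1-\gamma(x)$. If it does not, it raises an alarm and stops with probability $\theta(x)$. Otherwise it moves according to $P_x$.

Let $\Theta$ be the probability of an alarm, and let $w(x)$ be the probability of moving on through $x$. Replacing $\theta$ by $\beta$ can only increase the probability of reaching each pair. Hence

$$\sum_xw(x)\theta(x)\le\Theta\le\min\{1,\iota F(s_1)\}.$$

For selected pairs with $\theta(x)<1$, put $\phi(x)=9\epsilon_\iota(W)+16\epsilon_\iota(Y)$. By (d), Lemma 1 and (8),

$$W(s)\le\gamma(x)\min\{1,P_xW+\phi(x)\},\qquad P_x\underline V-\underline V(s)\le\zeta(x)\le\phi(x).\tag{9}$$

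Let $\Sigma=\sum_xw(x)\phi(x)$, summed over these pairs. Use $\min\{1,z\}\le\theta+(1-\theta)z$ in (9), and $W(s)\le\gamma(x)$ where $\theta(x)=1$. Unrolling gives $W(s_1)\le\Theta+\Sigma$.

For any $f$ from states to $[0,1]$, the sum $\sum_xw(x)(P_xf^2-f(s)^2)$ telescopes along the process and is at most $1$. Thus

$$\sum_xw(x)\mathrm{Var}_xf\le1+2\sum_xw(x)\big(f(s)-P_xf\big)_+ .$$

By (9), the right side is at most $1+2\Sigma$ for both $f=W$ and $f=1-\underline V$. Normalized rewards lie in $[0,1/H]$ and $\sum_xw(x)\le H$, so $\sum_xw(x)\mathrm{Var}_xY\le4+4\Sigma$.

The Cauchy–Schwarz inequality now gives $\Sigma\le C(\sqrt{\Theta(1+\Sigma)}+\Theta)$. Since $\Theta\le1$, we get $\Sigma\le C\sqrt\Theta$, and the claim follows. ∎

### Proof of Lemma 7

Throughout, $x=(s,\pi^*(s))$. Let $u=V^*-\underline V\in[0,1]$, and define $Z(s)=\min\{2,P_xZ+\zeta(x)\}$. The Bellman equation gives

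$$u(s)=P_xu+\zeta(x)-\Delta(x),\tag{10}$$

so $u\le Z$ by backward induction.

*Comparing $Z$ with $W$.* Run $\pi^*$ from $s$, and let $\Gamma_h$ be the product of $\gamma$ along the trajectory up to and including $x_h$. Let $\tau$ be the first $h$ with $P_{x_h}W+\zeta(x_h)/2\ge1$. Let $\tau'$ be the first $h$ with $\Gamma_h<1/2$. Each equals $H+1$ if there is no such $h$. Unrolling (8) and the definition of $Z$ gives

$$W(s)\ge\mathbb E\Big[\sum_{h<\tau}\Gamma_h\zeta(x_h)/2+\Gamma_\tau\mathbb I\{\tau\le H\}\Big],$$

$$Z(s)\le\mathbb E\Big[\sum_{h<\tau\wedge\tau'}\zeta(x_h)+2\,\mathbb I\{\tau\wedge\tau'\le H\}\Big].$$

Before $\tau'$ we have $\Gamma_h\ge1/2$, and admissibility gives $\mathbb P(\tau'\le H)\le1/N$. Hence $Z\le4W+2/N$. Therefore $u\le Z\le\overline W-1/N$, which proves the first claim.

*A supermartingale.* Let $\Phi=\min\{1,Z-u\}+1/N$. Then $1/N\le\Phi\le2$ and $\Phi\le\overline W$. We claim that

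$$P_x\Phi\le g(x)^L\,\Phi(s).\tag{11}$$

If $Z(s)=2$, then $g(x)=1$ and $\Phi(s)$ takes its largest possible value, so (11) holds. Otherwise, (10) gives $P_x(Z-u)=Z(s)-u(s)-\Delta(x)$. If $\overline W(s)>1$, then $g(x)=1$ and (11) follows by concavity. If $\overline W(s)\le1$, then $Z(s)<1$ and

$$P_x\Phi\le\Phi(s)-\Delta(x)\le\Phi(s)e^{-\Delta(x)/\overline W(s)}\le\Phi(s)g(x)^L.$$

Iterating (11) gives $\mathbb E\prod_hg(x_h)^{-L}\le2N$. By Markov's inequality,

$$\mathbb P\Big(\prod_hg(x_h)<2^{-1/J}\Big)\le2N\cdot2^{-L/J}=\frac1{JN}.\qquad∎$$

### Proof of Lemma 8

Let $U(s)$ be $\underline V(s)$ minus the value of the guarded policy started at $s$ in exploring mode. We show $U\le L\overline W$ by backward induction. If $\overline W(s)>1$, this holds because $U\le1\le L$.

Suppose that $\overline W(s)\le1$. Leaving exploring mode earns at least $\underline V(s)$, and $\zeta\ge0$. Hence

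$$U(s)\le\sum_a\pi(a|s)\gamma(x)g(x)\big(\Delta(x)+P_xU\big).$$

By (8), $\gamma(x)P_x\overline W\le\overline W(s)$. The induction hypothesis and (6) then give

$$\gamma(x)g(x)\big(\Delta(x)+P_xU\big)\le g(x)\big(\Delta(x)+L\overline W(s)\big)=L\overline W(s).\qquad∎$$

## Appendix B: Proof of Lower Bound

### Proof of Lemma 9

Fix all internal randomness of the team. The policy used at a point is then determined by the trajectories at strictly preceding points.

For a stage $i$ and a point $p'$, let $w_i(p')$ be the word tried at stage $i$ at $p'$ in the modified MDP where stage $i$ accepts no word. If that trajectory does not reach stage $i$, let $w_i(p')$ be a fixed default word. This word depends only on the passwords of earlier stages.

Suppose that $p$ passes all stages, and set $p_{\Lambda+1}=p$. For $i=\Lambda,\dots,1$, choose $p_i$ minimal among the points $p'\preceq p_{i+1}$ that pass stage $i$. Such a point exists because $p_{i+1}$ itself passes stage $i$.

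No point strictly preceding $p_i$ passes stage $i$. By induction over episodes, all those points have the same trajectories in the true and modified MDPs. The word tried at $p_i$ is therefore $w_i(p_i)$, and it equals the password of stage $i$.

For a fixed chain, reveal the passwords in order. Each equals $w_i(p_i)$ with conditional probability $A^{-d}$, so all $\Lambda$ equalities hold with probability $A^{-d\Lambda}$. A union bound over the chains below $p$ completes the proof. ∎
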